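\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\leqdef}{\vcentcolon=}

\title{On the Le Cam distance between Poisson and Gaussian experiments:\\ a short proof by Stein's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of \citet{Ouimet2021} that the Le Cam distance between the experiments $\{\mathrm{Poisson}(\lambda)\}_{\lambda\geq\lambda_0}$ and $\{\mathrm{Normal}(\lambda,\lambda)\}_{\lambda\geq\lambda_0}$ is at most $C/\sqrt{\lambda_0}$. The underlying total variation bound follows from one exact identity and the Cauchy--Schwarz inequality. The proof is self-contained, involves no asymptotic expansion, and gives $C=1$ for every $\lambda_0>0$. We also prove the corresponding bound, with $C=2$, for the Gaussian experiment with constant variance.
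\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $\lambda>0$, and let $K$ be a Poisson random variable with mean $\lambda$. Its probabilities $P_\lambda(k)=e^{-\lambda}\lambda^k/k!$ obey the recursion
\begin{equation}\label{eq:recursion}
    kP_\lambda(k)=\lambda P_\lambda(k-1),\quad k\geq 1.
\end{equation}
Let $U\sim\mathrm{Uniform}(-\frac12,\frac12)$ be independent of $K$. We want to compare the jittered variable $Y\leqdef K+U$ with the $\mathrm{Normal}(\lambda,\lambda)$ law $\QQ_\lambda$, whose density is
\begin{equation}\label{eq:density}
    q(y)\leqdef\frac{1}{\sqrt{2\pi\lambda}}\exp\Big(-\frac{(y-\lambda)^2}{2\lambda}\Big),\quad y\in\R.
\end{equation}
Theorems~3.1 and~3.2 of \citet{Ouimet2021} state that the law of $Y$ is within $C/\sqrt{\lambda}$ of $\QQ_\lambda$ in total variation, and that the Le Cam distance between the Poisson and Gaussian experiments is bounded accordingly. Our goal is to prove both theorems using nothing about $K$ except \eqref{eq:recursion}, its mean and its variance. Section~\ref{sec:identity} establishes the identity on which the proof rests, and Section~\ref{sec:applications} deduces the theorems. The pointwise expansions and the results on Szasz estimators in that paper are neither used nor reproved here.

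\begin{remark}
We write $\law(X)$ for the law of $X$, and $\|\mu-\nu\|\leqdef\sup_B|\mu(B)-\nu(B)|$, with $B$ ranging over Borel sets, for the total variation distance between probability measures. This distance is at most $1$, and it cannot increase when the same Markov kernel is applied to $\mu$ and $\nu$. With the $L^1$ normalization, all our constants double.
\end{remark}

\section{An exact identity for the jittered Poisson distribution}\label{sec:identity}

Gaussian approximations of $Y$ have been obtained several times. \citet[Theorem~4]{Brown2004} prove a local limit theorem showing that the squared Hellinger distance between $2\,\mathrm{sgn}(Y)\sqrt{|Y|}$ and $\mathrm{Normal}(2\sqrt\lambda,1)$ is asymptotic to $7/(96\lambda)$, and \citet[Section~4]{Ray2018} give a bound of the same order for $Y$ itself. \citet{Ouimet2021}, who credits an earlier sketch to \citet{Pollard2010}, expands $\log(P_\lambda(k)/q(k))$ by Stirling's formula. He then bounds the total variation by a truncated relative entropy, which he controls with a large deviation bound and the Poisson moments up to order six. One could also combine Pinsker's inequality with sharp estimates of the Poisson entropy, such as those of \citet{Adell2010}, but the work then lies in those estimates.

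Closest in method to the present paper are the theorem of Chen and Leong \citep[see][Theorem~7.4]{CGS2011} and the work of \citet{Fang2014}, where Stein's method is used to compare integer-valued variables with a discretized normal law. For instance, Fang's Corollary~2.6 applies to $K$. To get from that general result to a bound for $Y$, one must still estimate $\|\law(K)-\law(K+1)\|$ and undo the discretization.

The lemma below avoids all of these steps. The point is that averaging a derivative over the jitter $U$ produces exactly the unit difference to which \eqref{eq:recursion} applies, so there is no remainder to estimate.

\begin{lemma}[Exact identity]\label{lem:identity}
For every $\lambda>0$ and every Borel set $B\subseteq\R$, there is a $1$-Lipschitz function $f:\R\to\R$ such that
\begin{equation}\label{eq:identity}
    \PP(Y\in B)-\QQ_\lambda(B)=\frac1\lambda\,\EE\Big[(Y-\lambda)\big\{f(K-\tfrac12)-f(Y)\big\}\Big].
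\end{equation}
\end{lemma}

\begin{remark}
The ingredients of the proof are classical, although we derive each of them. Equation~\eqref{eq:Stein} is due to \citet{Stein1972}, and bounds on the derivative of its solution are standard \citep[Chapter~2]{CGS2011}. The use of \eqref{eq:recursion} goes back to \citet{Chen1975}. In the language of \citet{GoldsteinReinert1997}, the first two equalities in \eqref{eq:Poisson} say that $Y-\lambda+\frac12$ has the zero-bias distribution of $K-\lambda$. Evaluating Stein's equation at a zero-biased variable is a known device for the Kolmogorov distance \citep[Section~3.6.1]{Ross2011}. What we add is the observation that these facts combine into \eqref{eq:identity}, from which the Le Cam bound is immediate.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Put $b\leqdef\QQ_\lambda(B)$, $h\leqdef\ind_B-b$ and
\[
    f(y)\leqdef\frac{1}{q(y)}\int_{-\infty}^y h(t)q(t)\,\rd t.
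\]
The function $f$ is locally absolutely continuous. Since $\lambda q'(y)=-(y-\lambda)q(y)$, we have
\begin{equation}\label{eq:Stein}
    f'(y)-\frac{y-\lambda}{\lambda}f(y)=h(y)\quad\text{for almost every } y.
\end{equation}
Let $I_y$ be $(-\infty,y)$ if $y\leq\lambda$, and $(y,\infty)$ if $y>\lambda$. Because $\int_\R hq=0$, we can rewrite \eqref{eq:Stein} as
\[
    f'(y)=h(y)-\int_{I_y}h(t)\,\frac{|y-\lambda|\,q(t)}{\lambda q(y)}\,\rd t.
\]
The nonnegative weight multiplying $h(t)$ has total mass at most $1$, since
\[
    \int_{I_y}|y-\lambda|\,q(t)\,\rd t\leq\int_{I_y}|t-\lambda|\,q(t)\,\rd t=\lambda q(y).
\]
Now $h$ takes its values in $[-b,1-b]$, an interval of length $1$ that contains $0$. Hence $f'(y)$ is a difference of two numbers in this interval. So $|f'|\leq1$ almost everywhere, and $f$ is $1$-Lipschitz. In particular, all the expectations below are finite.

By \eqref{eq:recursion}, we have $\lambda\,\EE[f(K+\frac12)]=\EE[Kf(K-\frac12)]$. Integrating first over $U$, we get
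\begin{equation}\label{eq:Poisson}
    \begin{aligned}
        \lambda\,\EE[f'(Y)]
        &=\lambda\,\EE\big[f(K+\tfrac12)-f(K-\tfrac12)\big]\\
        &=\EE\big[(K-\lambda)f(K-\tfrac12)\big]
        =\EE\big[(Y-\lambda)f(K-\tfrac12)\big],
    \end{aligned}
\end{equation}
where the last equality holds because $U$ is centered and independent of $K$. Since $Y$ has a density, \eqref{eq:Stein} holds almost surely at $y=Y$. Taking expectations there and inserting \eqref{eq:Poisson} gives \eqref{eq:identity}.
\end{proof}

\section{Applications}\label{sec:applications}

Section~\ref{sec:LeCam} completes the proof of the two theorems. Section~\ref{sec:constant}, on which they do not depend, treats the Gaussian experiment with constant variance.

\subsection{The Le Cam bound for Poisson and Gaussian experiments}\label{sec:LeCam}

We begin with Theorem~3.1 of \citet{Ouimet2021}, now with an explicit constant and no restriction on $\lambda$.

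\begin{theorem}\label{thm:TV}
Let $Y=K+U$, where $K\sim\mathrm{Poisson}(\lambda)$ and $U\sim\mathrm{Uniform}(-\frac12,\frac12)$ are independent. For every $\lambda>0$,
\[
    \|\law(Y)-\QQ_\lambda\|\leq\frac{1}{\sqrt\lambda}.
\]
\end{theorem}

\begin{proof}
We may assume $\lambda\geq1$, as the bound is trivial otherwise. In \eqref{eq:identity}, we have $|f(K-\frac12)-f(Y)|\leq U+\frac12$. By the Cauchy--Schwarz inequality, every Borel set $B$ therefore satisfies
\[
    |\PP(Y\in B)-\QQ_\lambda(B)|
    \leq\frac1\lambda\sqrt{\EE[(Y-\lambda)^2]\;\EE[(U+\tfrac12)^2]}
    =\frac1\lambda\sqrt{\frac{\lambda+1/12}{3}}
    \leq\frac{1}{\sqrt\lambda}.\qedhere
\]
\end{proof}

For two experiments $\cP=\{\mu_\theta\}_{\theta\in\Theta}$ and $\cQ=\{\nu_\theta\}_{\theta\in\Theta}$, the deficiency and the Le Cam distance are
\[
    \delta(\cP,\cQ)\leqdef\inf_T\sup_{\theta\in\Theta}\|T\mu_\theta-\nu_\theta\|,
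    \qquad
    \Delta(\cP,\cQ)\leqdef\max\{\delta(\cP,\cQ),\delta(\cQ,\cP)\}.
\]
Here $T$ ranges over the Markov kernels from the first sample space to the second, and $T\mu\leqdef\int T(x,\cdot\,)\,\mu(\rd x)$. The passage from Theorem~\ref{thm:TV} to $\Delta$ is the rounding argument of \citet{Carter2002}, which \citet{Ouimet2021} also follows.

\begin{theorem}[Le Cam bound]\label{thm:LeCam}
For every $\lambda_0>0$, the experiments $\cP\leqdef\{\mathrm{Poisson}(\lambda)\}_{\lambda\geq\lambda_0}$ and $\cQ\leqdef\{\mathrm{Normal}(\lambda,\lambda)\}_{\lambda\geq\lambda_0}$ satisfy
\[
    \Delta(\cP,\cQ)\leq\frac{1}{\sqrt{\lambda_0}}.
\]
\end{theorem}

\begin{proof}
Let $T_1$ add an independent $\mathrm{Uniform}(-\frac12,\frac12)$ variable, and let $T_2$ be the rounding map $y\mapsto\max\{0,\lfloor y+\frac12\rfloor\}$. Neither kernel depends on $\lambda$, and we have $T_1\law(K)=\law(Y)$ and $T_2\law(Y)=\law(K)$. Thus $\|T_1\law(K)-\QQ_\lambda\|$ and $\|T_2\QQ_\lambda-\law(K)\|$ are both at most $\|\law(Y)-\QQ_\lambda\|$. By Theorem~\ref{thm:TV}, this is at most $1/\sqrt{\lambda_0}$ for all $\lambda\geq\lambda_0$.
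\end{proof}

\subsection{The Gaussian experiment with constant variance}\label{sec:constant}

Corollary~3.3 of \citet{Ouimet2021} replaces $\cQ$ by $\cQ^\star\leqdef\{\mathrm{Normal}(\sqrt\lambda,1/4)\}_{\lambda\geq\lambda_0}$, and refers to an adaptation of \citet[Section~7]{Carter2002} for the comparison of the two Gaussian experiments. Up to the constant, the result also follows from \citet[Theorem~4]{Brown2004}. Here the comparison is supplied by Lemma~\ref{lem:square}, whose proof reuses the function $f$ from Section~\ref{sec:identity}.

\begin{corollary}\label{cor:constant}
For every $\lambda_0>0$,
\[
    \Delta(\cQ,\cQ^\star)\leq\frac{1}{\sqrt{\lambda_0}}
    \qquad\text{and}\qquad
    \Delta(\cP,\cQ^\star)\leq\frac{2}{\sqrt{\lambda_0}}.
\]
\end{corollary}

\begin{proof}
We may assume $\lambda_0\geq1$. Let $W\sim\mathrm{Normal}(\sqrt\lambda,1/4)$ and $V\leqdef W^2-\frac14$. Use the map $w\mapsto w^2-\frac14$ from $\cQ^\star$ to $\cQ$, and the map $y\mapsto(\max\{0,y+\frac14\})^{1/2}$ from $\cQ$ to $\cQ^\star$. The first sends $W$ to $V$. The second sends $V$ to $|W|$, which differs from $W$ with probability $\PP(W<0)\leq1/(8\lambda)$, by symmetry and Chebyshev's inequality. By Lemma~\ref{lem:square}, the total variation error in either direction is at most
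\[
    \|\law(V)-\QQ_\lambda\|+\frac{1}{8\lambda}
    \leq\frac{3}{4\sqrt\lambda}+\frac{1}{4\lambda}
    \leq\frac{1}{\sqrt{\lambda_0}},\quad\lambda\geq\lambda_0.
\]
This is the first bound. Composing these maps with the kernels in the proof of Theorem~\ref{thm:LeCam} gives the second.
\end{proof}

\appendix

\section{A technical lemma}

The following estimate is needed only for Corollary~\ref{cor:constant}. Its proof pairs Stein's equation with an integration by parts, in the manner of \citet{CPU1994} and \citet{NourdinPeccati2009}.

\begin{lemma}\label{lem:square}
Let $\lambda>0$, $W\sim\mathrm{Normal}(\sqrt\lambda,1/4)$ and $V=W^2-\frac14$. Then
\[
    \|\law(V)-\QQ_\lambda\|\leq\frac{3}{4\sqrt\lambda}+\frac{1}{8\lambda}.
\]
\end{lemma}

\begin{proof}
Write $V=v(Z)$, where $Z$ is standard normal and $v(z)\leqdef(\sqrt\lambda+z/2)^2-\frac14$. Then
\[
    v(z)-\lambda=z(\sqrt\lambda+z/4)-\tfrac14
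    \qquad\text{and}\qquad
    v'(z)=\sqrt\lambda+z/2.
\]
Given a Borel set $B$, take $f$ as in the proof of Lemma~\ref{lem:identity}. Since $V$ has a density, almost surely $f$ is differentiable at $V$, $|f'(V)|\leq1$, and \eqref{eq:Stein} holds at $y=V$. The function $G(z)\leqdef(\sqrt\lambda+z/4)f(v(z))$ is locally Lipschitz, and $G$ and $G'$ grow at most polynomially. Integration by parts thus gives $\EE[ZG(Z)]=\EE[G'(Z)]$. Subtracting $\frac14\EE[f(V)]$ from both sides, we obtain
\[
    \EE[(V-\lambda)f(V)]=\EE\big[(\sqrt\lambda+Z/4)(\sqrt\lambda+Z/2)f'(V)\big].
\]
Together with \eqref{eq:Stein}, this yields
\[
    \PP(V\in B)-\QQ_\lambda(B)
    =-\,\EE\Big[\Big(\frac{3Z}{4\sqrt\lambda}+\frac{Z^2}{8\lambda}\Big)f'(V)\Big].
\]
The claim follows from $|f'(V)|\leq1$, $\EE|Z|\leq1$ and $\EE[Z^2]=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adell et al.(2010)]{Adell2010}
Adell, J.~A., Lekuona, A., \& Yu, Y. 2010.
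Sharp bounds on the entropy of the Poisson law and related quantities.
\emph{IEEE Trans. Inform. Theory}, \textbf{56}(5), 2299--2306.

\bibitem[Brown et al.(2004)]{Brown2004}
Brown, L.~D., Carter, A.~V., Low, M.~G., \& Zhang, C.-H. 2004.
Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift.
\emph{Ann. Statist.}, \textbf{32}(5), 2074--2097.

\bibitem[Cacoullos et al.(1994)]{CPU1994}
Cacoullos, T., Papathanasiou, V., \& Utev, S.~A. 1994.
Variational inequalities with examples and an application to the central limit theorem.
\emph{Ann. Probab.}, \textbf{22}(3), 1607--1618.

\bibitem[Carter(2002)]{Carter2002}
Carter, A.~V. 2002.
Deficiency distance between multinomial and multivariate normal experiments.
\emph{Ann. Statist.}, \textbf{30}(3), 708--730.

\bibitem[Chen(1975)]{Chen1975}
Chen, L.~H.~Y. 1975.
Poisson approximation for dependent trials.
\emph{Ann. Probab.}, \textbf{3}(3), 534--545.

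\bibitem[Chen et al.(2011)]{CGS2011}
Chen, L.~H.~Y., Goldstein, L., \& Shao, Q.-M. 2011.
\emph{Normal Approximation by Stein's Method}. Springer.

\bibitem[Fang(2014)]{Fang2014}
Fang, X. 2014.
Discretized normal approximation by Stein's method.
\emph{Bernoulli}, \textbf{20}(3), 1404--1431.

\bibitem[Goldstein \& Reinert(1997)]{GoldsteinReinert1997}
Goldstein, L., \& Reinert, G. 1997.
Stein's method and the zero bias transformation with application to simple random sampling.
\emph{Ann. Appl. Probab.}, \textbf{7}(4), 935--952.

\bibitem[Nourdin \& Peccati(2009)]{NourdinPeccati2009}
Nourdin, I., \& Peccati, G. 2009.
Stein's method on Wiener chaos.
\emph{Probab. Theory Related Fields}, \textbf{145}, 75--118.

\bibitem[Ouimet(2021)]{Ouimet2021}
Ouimet, F. 2021.
On the Le Cam distance between Poisson and Gaussian experiments and the asymptotic properties of Szasz estimators.
\emph{J. Math. Anal. Appl.}, \textbf{499}(1), 125033. arXiv:2010.05146.

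\bibitem[Pollard(2010)]{Pollard2010}
Pollard, D. 2010.
Unpublished lecture notes, Section~1.4, as cited in \citet{Ouimet2021}.

\bibitem[Ray \& Schmidt-Hieber(2018)]{Ray2018}
Ray, K., \& Schmidt-Hieber, J. 2018.
The Le Cam distance between density estimation, Poisson processes and Gaussian white noise.
\emph{Math. Stat. Learn.}, \textbf{1}(2), 101--170. arXiv:1608.01824.

\bibitem[Ross(2011)]{Ross2011}
Ross, N. 2011.
Fundamentals of Stein's method.
\emph{Probab. Surv.}, \textbf{8}, 210--293. arXiv:1109.1880.

\bibitem[Stein(1972)]{Stein1972}
Stein, C. 1972.
A bound for the error in the normal approximation to the distribution of a sum of dependent random variables.
\emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~II, 583--602.

\end{thebibliography}

\end{document}
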